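\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\kk}{\tilde{k}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\pr}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}

\title{Dimension-free pruning of nearest neighbor cluster trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for pruning a nearest neighbor ($k$-NN) cluster tree apply once the sample is large enough to estimate the density, which typically takes exponentially many points in the dimension. Can spurious clusters be identified from much less data?

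We show that they can. For any mixture of $m$ log-concave distributions on $\R^d$, a suitably pruned $k$-NN tree with $k=O(m\log n)$ has at most $m$ leaves with high probability. The constants are absolute. Nothing is assumed about the separation, weights or covariances of the components, or about the size of $n$ relative to $d$, and the result extends to heavy-tailed components such as Cauchy distributions. The procedure runs in polynomial time and recovers the components exactly when the gaps between them exceed the diameters of the $k$-NN neighborhoods. It combines the familiar reconnection of nearby branches with one additional test. Without that test, a single Gaussian already produces arbitrarily many leaves.
\end{abstract}

\section{Introduction}

We consider the hierarchy obtained from a $k$-NN graph by deleting sample points one at a time, largest $k$-NN radius first. \citet{KV11} proved that it estimates the cluster tree of the underlying density $f$. They also asked which of its branches are due to sampling alone, and gave a pruning rule that removes all of them. Their analysis, like later ones, needs the $k$-NN balls to be so small that $f$ hardly varies on them. For a Gaussian in $\R^d$ this takes a sample exponential in $d$. Nearest neighbor hierarchies are routinely built on far smaller samples, and these guarantees then say nothing about whether a branch is real.

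In that regime the level sets of $f$ cannot be the judge. Let $C=\{(t,y)\in[0,1]\times\R^{d-1}:\norm{y}\le t/10\}$, and mix the uniform distributions on the cones $C$ and $C/10$ in equal parts. All level sets of this density are convex. Yet it is within total variation $0.9^d$ of a distribution on two small and distant sets, namely $C/10$ and $C\cap\{t\ge 0.9\}$, so with $n\ll(10/9)^d$ points no procedure can tell the two apart. We therefore use another established model of a single cluster, a log-concave distribution \citep{W02}. A tree has spurious branches if it has more leaves than the number of such distributions needed to generate the data.

Our main contribution is a pruning procedure for which this does not happen. On a mixture of $m$ log-concave distributions in any dimension, however much they overlap, it leaves at most $m$ leaves in the whole tree, using $O(m\log n)$ neighbors (Theorem~\ref{theo:main}). The same holds for Borell's larger class of convex measures, and for densities within a bounded factor of such a mixture. The count $m$ is best possible, since separated components are recovered exactly (Corollary~\ref{cor:recovery}). We also obtain a lower confidence bound on the number of components that needs no knowledge of the distribution (Corollary~\ref{cor:flat}).

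Our second contribution is to identify what is missing from the usual pruning. Reconnecting branches that meet at a slightly lower level is enough in fixed dimension. In high dimension it fails even for a standard Gaussian (Proposition~\ref{prop:hubs}): the first points to enter the tree are hubs, whose many neighbors are far from one another and from the other hubs. The remedy is to require that a cluster contain a set that is dense within itself. With this test, even a light reconnection leaves at most one leaf on any log-concave distribution, and the tree remains consistent in the classical sense (Theorem~\ref{theo:light}).

The proofs use no covering by small balls and no uniform convergence over balls, since both depend on $d$. We show instead that the dense subgraphs of a mixture component all lie in one convex set. An isoperimetric inequality for two balls with nearby centers then implies that the sample in this set is connected (Section~\ref{sec:connectedness}).

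\subsection{Related work}

The cluster tree and its notion of consistency are due to \citet{H81}. \citet{CD10} gave finite sample rates for a variant of the scheme of \citet{W69}, which is also the basis of HDBSCAN \citep{CMS13}. Closest to us are the pruning theorems of \citet{KV11} and \citet{CDKV14}, and the first step of our procedure is a version of their rule. Both theorems require $k\gtrsim d\log n$, and both are informative only when $k$-NN radii are below the scale on which $f$ varies. Later work replaces $d$ by the dimension of a manifold \citep{BNRSW13}, strengthens the notion of convergence \citep{EBW15}, and gives confidence sets and optimal rates \citep{KCBRW16,WLR19}. It too rests on accurate density estimates. Pruning by cluster size is used by \citet{SN10} and \citet{MHL09}. The connectivity of $k$-NN graphs within a cluster was studied by \citet{BCQY97} and \citet{MHL09}. The latter need $k$ to exceed $4^{d+1}\log n$ times the ratio of the largest to the smallest density on the cluster.

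Algorithms for learning mixtures avoid the exponential dependence on $d$ \citep{AK05,KSV08}, but they assume that the components are separated and that their number is given. Our Gaussian example uses the distance concentration argument of that literature and does not improve its separation. What is new is a guarantee that holds with no separation at all. One-sided inference on the number of modes or mixture components goes back to \citet{D88}, and \citet{W02} tests for mixing on the line with log-concavity as the null hypothesis.

Several of our tools are borrowed. Subgraphs of large minimum degree were proposed as clusters by \citet{L73} and \citet{S83}. \citet{AAB21} define their population counterpart and prove convergence to it in fixed dimension. We use the localization lemma of \citet{LS93}, together with the observation of \citet{CDV09} that it yields unimodal one-dimensional problems well beyond log-concavity. The isoperimetric inequalities in those two papers involve the diameter of the support. Ours involves only the distance between two centers. Merging components over logarithmically many rounds of fresh randomness is a standard device for random subgraphs, see for instance \citet{A95}. Hubs in high-dimensional data are documented by \citet{RNI10}.

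\section{Preliminaries}

The sample $\X=\{X_1,\dots,X_n\}$ is i.i.d.\ from a distribution $\F$ with density $f$ on $\R^d$. Balls $B(x,r)$ are closed and Euclidean, and $v_d$ is the volume of the unit ball. We write CC for connected component. Throughout, $0<\delta<1$ and
$$\Lambda\doteq\ln(2n/\delta).$$

\begin{definition}[$k$-NN radius and diameter]
For $x\in\X$, let $N_k(x)$ consist of $x$ and the $k$ other sample points nearest to it. Let $r_k(x)$ be the largest distance from $x$ to a point of $N_k(x)$, and let $d_k(x)$ be the diameter of $N_k(x)$. Thus $r_k(x)\le d_k(x)\le 2r_k(x)$.
\end{definition}

\begin{definition}[Graphs]
The $k$-NN graph joins each $x\in\X$ to the other points of $N_k(x)$. The graph $\Gamma_r$ joins sample points at distance at most $r$, and $\Gamma_r[A]$ is its subgraph induced on $A$. We put $V_k(r)\doteq\{x\in\X:r_k(x)\le r\}$, the set of vertices of degree at least $k$ in $\Gamma_r$.
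\end{definition}

We use the Chernoff bounds in the following form. For a binomial variable $Y$ and $t\geq 0$,
\begin{equation}
\pr{Y\ge\mu+t}\le e^{-t^2/(2\mu+t)}\ \text{ if }\mathbb{E}Y\le\mu,\qquad
\pr{Y\le\mu-t}\le e^{-t^2/(2\mu)}\ \text{ if }\mathbb{E}Y\ge\mu.
\label{eq:chernoff}
\end{equation}

\subsection{Convex measures}

\begin{definition}[Convex measure]
A finite measure on $\R^d$ is \emph{convex} if it has a density $g:\R^d\to[0,\infty)$ such that $g^{-1/d}$ is a convex function with values in $(0,\infty]$.
\end{definition}

Log-concave densities qualify, among them Gaussians and uniform densities on convex bodies. So do the multivariate Student and Cauchy densities. The restriction of a convex measure to a convex set is convex. \citet{B75} proved that a convex measure satisfies $\nu((1-t)A+tA')\ge\min\{\nu(A),\nu(A')\}$ for nonempty compact $A,A'$ and $0\le t\le1$. Since $\nu(B(x,r))$ is continuous in $x$, it follows that
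\begin{equation}
\{x:\nu(B(x,r))\ge p\}\ \text{ is closed and convex, for all } r,p>0.
\label{eq:borell}
\end{equation}

\section{Algorithm}

Let $G_n(r)$ be the subgraph of the $k$-NN graph induced on $V_k(r)$. The CCs of the graphs $G_n(r)$, $r>0$, form the $k$-NN tree. \citet{KV11} index it by the density level $k/(nv_dr^d)$. We index it by $r$, since in high dimension that ratio no longer estimates $f$.

\subsection*{Pruning}

Algorithm~\ref{alg} has two steps. The first reconnects CCs that can be linked, in hops of length at most $r$, through points with at least $\kk$ neighbors within distance $r$. Here $\kk\le k$, and a smaller $\kk$ prunes more. The second step keeps a set $A\subset\X$ only if it passes a test with an integer parameter $\ell$. We consider three tests.

\begin{itemize}
\item \emph{Diameter test:} some $x\in A$ has $N_\ell(x)\subset A$ and $d_\ell(x)\le r$.
\item \emph{Coloring test:} $\Gamma_r[A]$ has no proper coloring with $\ell$ colors.
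\item \emph{Core test:} $\Gamma_r[A]$ has a nonempty subgraph of minimum degree at least $\ell$.
\end{itemize}

Passing one test implies passing the next. Indeed, the diameter test exhibits a clique on $\ell+1$ points, and a graph with no subgraph of minimum degree at least $\ell$ can be colored greedily with $\ell$ colors \citep{SW68}.

\begin{algorithm}[h]
\caption{Prune $G_n(r)$}
\label{alg}
\begin{algorithmic}
\STATE Given: integers $1\le\kk\le k$ and $\ell\geq 1$, and one of the three tests, all fixed across levels.
\STATE 1. Unite the CCs of $G_n(r)$ that lie in the same CC of $\Gamma_r[V_{\kk}(r)]$. Call the resulting sets \emph{candidates}.
\STATE 2. Return the candidates that pass the test. These are the \emph{clusters} at level $r$.
\end{algorithmic}
\end{algorithm}

Edges of $G_n(r)$ have length at most $r$. The candidates are therefore exactly the nonempty intersections of $V_k(r)$ with CCs of $\Gamma_r[V_{\kk}(r)]$. A cluster at level $r$ is contained in a cluster at each level $r'\ge r$, so any two clusters are nested or disjoint. They form the \emph{pruned tree}. Its \emph{leaves} are the clusters that are minimal under inclusion, and their number is the largest number of pairwise disjoint clusters.

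The output changes only when $r$ reaches an interpoint distance. The diameter test is immediate, and the core test amounts to repeatedly deleting vertices of degree below $\ell$, so both give polynomial time algorithms. The coloring test is hard to evaluate in general. We include it because a bound on its leaves covers every test that certifies a large chromatic number.

\section{Results Overview}

Our main result makes one assumption.
\begin{enumerate}
\item[(A.1)] There are convex measures $\nu_1,\dots,\nu_m$ and a number $\kappa\ge1$ such that
$$\textstyle\sum_i\nu_i\ \le\ \F\ \le\ \kappa\sum_i\nu_i.$$
\end{enumerate}
The case $\kappa=1$ is a mixture of $m$ convex distributions, with the weights absorbed into the $\nu_i$. A larger $\kappa$ allows any measurable perturbation of the density by a bounded factor. Let $\F_i$ be the measure with density $d\F/d(\sum_j\nu_j)$ with respect to $\nu_i$. Then $\F=\sum_i\F_i$ and $\nu_i\le\F_i\le\kappa\nu_i$. We regard each sample point as carrying the hidden \emph{label} $i$ of the component $\F_i$ that produced it.

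\begin{theorem}[Pruning guarantees]
\label{theo:main}
Suppose $\F$ satisfies (A.1), and let
\begin{equation}
\ell\ \ge\ 2400\,\kappa m\Lambda,\qquad 1\ \le\ \kk\ \le\ \min\Big\{k,\frac{\ell}{12\kappa m}\Big\}.
\label{eq:setting}
\end{equation}
For all $d$ and $n$, the following holds with probability at least $1-\delta$.
\begin{enumerate}[(a)]
\item With the diameter test or the coloring test, the pruned tree has at most $m$ leaves.
\item With the core test, it has at most $m(m+1)/2$ leaves.
\item With any of the tests, and for each $i$, no two disjoint clusters both consist of points of label $i$.
\end{enumerate}
\end{theorem}

The natural choice is $\ell=k$. An upper bound on $\kappa m$ is enough to set the parameters, and the conclusion is then in terms of the true $m$. We have not tried to optimize the constants.

The theorem has a flat version. Let $H_\ell$ be the graph that joins each $x\in\X$ to all sample points within distance $d_\ell(x)$. \citet{KV11} allow the $k$-NN radii to be inflated by a fixed factor $\theta$. The graph $H_\ell$ inflates each by a factor between $1$ and $2$ that is read off the data. Put $\ell_j\doteq\lceil2400j\Lambda\rceil$. Let $\widehat m-1$ be the largest $j\ge1$ such that $\ell_j<n$ and $H_{\ell_j}$ has more than $j$ CCs, with $\widehat m=1$ if there is no such $j$.

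\begin{corollary}[Counting components]
\label{cor:flat}
Let $\F$ be a mixture of $m$ convex distributions on $\R^d$. With probability at least $1-\delta$, every graph $H_\ell$ with $\ell_m\le\ell<n$ has at most $m$ CCs, and $\widehat m\le m$.
\end{corollary}
\begin{proof}
The graphs $H_\ell$ increase with $\ell$, so both claims follow from the case $\ell=\ell_m<n$. Apply Theorem~\ref{theo:main}(a) with the diameter test and $k=\kk=1$. Given a CC $A$ of $H_\ell$, let $x$ minimize $d_\ell$ on $A$ and put $r=d_\ell(x)$. Every edge of $\Gamma_r$ with an endpoint in $A$ is an edge of $H_\ell$. So the CC of $x$ in $\Gamma_r$ lies inside $A$. It contains $N_\ell(x)$, and is therefore a cluster at level $r$. Distinct CCs of $H_\ell$ thus contain disjoint clusters.
\end{proof}

An upper bound on the number of leaves is useful only if real clusters survive. Call the set of all sample points with a given label a \emph{group}. The next corollary compares the gaps between groups with local neighborhoods only, so a group may be much longer than its distance to the others.

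\begin{corollary}[Exact recovery]
\label{cor:recovery}
In Theorem~\ref{theo:main} take $\ell=k<n$. Let $r^*=\max_{x\in\X}d_k(x)$, or $r^*=\max_{x\in\X}r_k(x)$ if the core test is used. On the event of the theorem, suppose that distinct groups are more than $r^*$ apart. Then the clusters at level $r^*$ are exactly the nonempty groups, each of them contains exactly one leaf, and there are no other leaves.
\end{corollary}
\begin{proof}
We have $V_k(r^*)=V_{\kk}(r^*)=\X$, so the candidates at level $r^*$ are the CCs of $\Gamma_{r^*}$. Each passes the test and lies within one group. By part (c), a nonempty group contains only one of them and only one leaf. Every cluster at a level above $r^*$ contains a whole group, so it gives no further leaf.
\end{proof}

For example, the components of a mixture of Gaussians $\mathcal N(\mu_i,I_d)$ with weights at least $w$ are recovered from $n\gtrsim m\Lambda/w$ points when $\norm{\mu_i-\mu_j}\gtrsim(d\Lambda)^{1/4}+\Lambda^{1/2}$ for $i\ne j$ (Lemma~\ref{lem:gauss}). This sample size does not involve $d$.

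The setting (\ref{eq:setting}) merges clusters that are separated by shallow valleys. This is unavoidable for a tree with at most $m$ leaves, because a mixture of two Gaussians can have $d+1$ modes \citep{RR12}. To resolve all modes one takes $\kk$ close to $k$, and a dimension-free guarantee remains.

\begin{theorem}[Light pruning]
\label{theo:light}
Run Algorithm~\ref{alg} with any of the three tests.
\begin{enumerate}[(a)]
\item Let $\F$ be convex, $\ell\ge2400\Lambda$ and $1\le\kk\le k-10\sqrt{k\Lambda}$. For all $d$ and $n$, the pruned tree has at most one leaf with probability at least $1-\delta$.
\item Fix $d$ and any continuous, compactly supported density $f$. Let $n\to\infty$ with $k/\ln n\to\infty$, $k/n\to0$, $\kk/k\to1$ and $\ell/k\to0$. Let $A,A'$ be distinct CCs of $\{f\ge\lambda\}$, where $\lambda>0$. With probability tending to one, $A\cap\X$ and $A'\cap\X$ lie in disjoint clusters.
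\end{enumerate}
\end{theorem}

Part (b) is Hartigan consistency. Both parts apply at once if $\delta=1/n$, $\ell=\lceil2400\Lambda\rceil$, $\kk=\lfloor k-10\sqrt{k\Lambda}\rfloor$ and $\ln n\ll k\ll n$.

Finally, the test cannot be left out, even under the most aggressive reconnection $\kk=1$.

\begin{proposition}[Reconnection is not enough]
\label{prop:hubs}
Let $\F=\mathcal N(0,I_d)$ and $1\le\kk\le k\le n^{1/100}$. Omit step 2 of Algorithm~\ref{alg}, so that every candidate is a cluster. Then for every $M$,
$$\lim_{n\to\infty}\ \liminf_{d\to\infty}\ \pr{\text{the tree has at least $M$ leaves}}=1.$$
\end{proposition}

We leave two questions open. One is whether the count in Theorem~\ref{theo:main}(b) can be lowered to $m$. The other is whether Corollary~\ref{cor:flat} holds for the $\ell$-NN graph itself, which can be much sparser than $H_\ell$.

\section{Analysis}

Section~\ref{sec:separation} treats the Gaussian example and Theorem~\ref{theo:light}(b). Theorems~\ref{theo:main} and~\ref{theo:light}(a) follow from Lemma~\ref{lem:blocks}, which rests on Lemmas~\ref{lem:twoballs}, \ref{lem:boundary} and~\ref{lem:connected}. Proposition~\ref{prop:hubs} is proved in the appendix.

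\subsection{Maintaining Separation}
\label{sec:separation}

The next lemma verifies the hypothesis of Corollary~\ref{cor:recovery} for Gaussian mixtures. We write $\norm{\Sigma}$ and $\norm{\Sigma}_F$ for the operator and Frobenius norms.

\begin{lemma}[Separation]
\label{lem:gauss}
Let $\F=\sum_{i=1}^mw_i\mathcal N(\mu_i,\Sigma)$, with $k\ge2400m\Lambda$ and $nw_i\ge2k$ for all $i$. Suppose
$$\norm{\mu_i-\mu_j}^2\ge64\big(\norm{\Sigma}_F\sqrt\Lambda+\norm{\Sigma}\Lambda\big)\quad\text{for } i\ne j.$$
With probability at least $1-\delta$, all groups are nonempty and more than $\max_xd_k(x)$ apart.
\end{lemma}
\begin{proof}
By (\ref{eq:chernoff}), every group has more than $k$ points except with probability $me^{-k/4}\le\delta/2$. It remains to show that every distance within a group is smaller than every distance between groups.

Given the labels, the difference of two sample points is $\Delta+Z$, where $\Delta$ is the difference of their means and $Z\sim\mathcal N(0,2\Sigma)$. Put $t=2\Lambda$ and $s=4\norm{\Sigma}_F\sqrt t+4\norm{\Sigma}t$. By Lemma 1 of \citet{LM00} and the Gaussian tail bound, each of the inequalities
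$$\big|\norm{Z}^2-2\tr\Sigma\big|\le s,\qquad|\langle\Delta,Z\rangle|\le2\norm{\Delta}\sqrt{\norm{\Sigma}t}$$
fails with probability at most $2e^{-t}$. So both hold for all pairs except with probability $\delta/2$. Squared distances within groups are then at most $2\tr\Sigma+s$. Those between groups are at least $2\tr\Sigma-s+\norm{\Delta}^2/2-8\norm{\Sigma}t$, which is larger.
\end{proof}

\subsubsection{Identifying Modes}

\begin{proof}[Proof of Theorem~\ref{theo:light}(b)]
A decreasing intersection of compact connected sets is connected. Hence $A$ and $A'$ lie in different CCs of $\{f\ge\lambda-4\eta\}$ for some $0<\eta<\lambda/4$. Define $r$ by $k/(nv_dr^d)=\lambda-2\eta$, so that $r\to0$. \citet{DW77} show that the $k$-NN density estimate converges to $f$ uniformly, almost surely, when $f$ is uniformly continuous, $k/n\to0$ and $k/\ln n\to\infty$. Applying this with $k+1$ and $\kk+1$ neighbors, we have with probability tending to one
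$$\X\cap\{f\ge\lambda-\eta\}\ \subset\ V_k(r)\ \subset\ V_{\kk}(r)\ \subset\ \{f\ge\lambda-3\eta\}.$$
For large $n$, $f$ varies by at most $\eta$ over distance $r$. Edges of $\Gamma_r[V_{\kk}(r)]$ are then segments inside $\{f\ge\lambda-4\eta\}$, so no candidate comes within distance $r$ of both $A$ and $A'$. Also, all sample points within distance $r$ of $A\cup A'$ are in $V_k(r)$.

Cover $A\cup A'$ by $O(n)$ balls of radius $r/8$ centered in it. Each has mass at least $8^{-d}k/n$. By (\ref{eq:chernoff}), with probability tending to one each contains more than $\ell$ sample points. The same is then true of every ball of radius $r/4$ centered in $A\cup A'$.

Any two points of the connected set $A$ are linked by a chain in $A$ with steps at most $r/2$. Replacing each point of the chain by a sample point within $r/4$ gives a walk in $\Gamma_r[V_k(r)]$. So all sample points within $r/4$ of $A$ lie in one candidate. Such a point $x$ has $r_\ell(x)\le r/2$. Thus $d_\ell(x)\le r$ and $N_\ell(x)$ lies in the same candidate, which therefore passes all three tests. The same holds for $A'$.
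\end{proof}

\subsection{Maintaining Connectedness}
\label{sec:connectedness}

We want to show that the sample in a convex region is connected in $\Gamma_r$ as soon as every ball of radius $r$ centered there has mass of order $(\log n)/n$. Following a path through overlapping balls does not work, since in high dimension the balls around two sample points may share almost no mass.

We look at cuts instead. Suppose the region is cut in two, and the ball around almost every point has most of its mass on that point's own side. Among the points with this property, take the closest pair on opposite sides. Their balls differ only by two thin crescents, which must then carry much of their mass. Lemma~\ref{lem:twoballs} shows that comparable mass must lie between the two sides, which is a contradiction.

\begin{lemma}[Localization, \citealp{LS93}]
\label{lem:loc}
Let $h,h'$ be lower semicontinuous integrable functions on $\R^d$ with positive integrals. There are $a,b\in\R^d$ and an affine function $\psi:[0,1]\to[0,\infty)$ such that $\int_0^1h((1-t)a+tb)\,\psi(t)^{d-1}dt>0$, and likewise for $h'$.
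\end{lemma}

\begin{lemma}[Two balls]
\label{lem:twoballs}
Let $\nu$ be a convex measure, and let $B,B'$ be balls of any radii with centers $x\ne x'$. If $A,A'$ are Borel sets at distance at least $\eta>0$, then
$$\nu\big(\R^d\setminus(A\cup A')\big)\ \ge\ \frac{\eta}{2\norm{x-x'}}\,\min\Big\{\nu\big(A\cap(B\setminus B')\big),\ \nu\big(A'\cap(B'\setminus B)\big)\Big\}.$$
\end{lemma}
\begin{proof}
Suppose the inequality fails. It still fails if we replace $A,A'$ by their open $\epsilon$-neighborhoods and $\eta$ by $\eta-2\epsilon$, for small $\epsilon$. So assume $A,A'$ are open, and put
$$\rho=\norm{x-x'},\quad Z=\R^d\setminus(A\cup A'),\quad E=(A\cap\inte B)\setminus B',\quad E'=(A'\cap\inte B')\setminus B.$$
The set $Z$ is closed, $E$ and $E'$ are open and disjoint, and $\nu(Z)<\frac{\eta}{2\rho}\min\{\nu(E),\nu(E')\}$.

The density $g$ of $\nu$ is continuous on the interior of the convex set $\{g>0\}$, and this interior carries all the mass. For a large enough convex body $Q$ inside it, the function
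$$h=g\cdot\Big(\frac{\eta}{2\rho}\mathbf 1_{E\cap\inte Q}-\mathbf 1_{Z\cap Q}\Big)$$
is lower semicontinuous with positive integral. So is the function $h'$ defined with $E'$ in place of $E$. Apply Lemma~\ref{lem:loc}. We have $a\ne b$, because $h$ and $h'$ are never both positive. Parametrize the segment $[a,b]$ by arc length, and let $\phi=\psi^{d-1}g\mathbf 1_Q$ on it. With integrals taken along the segment,
\begin{equation}
\int_Z\phi\ <\ \frac{\eta}{2\rho}\min\Big\{\int_E\phi,\ \int_{E'}\phi\Big\}.
\label{eq:needle}
\end{equation}
For $t>0$, the set $\{\phi\ge t\}$ is the part of the segment in $Q$ where the convex function $t^{1/d}g^{-1/d}$ is at most the concave function $\psi^{1-1/d}$. It is therefore an interval.

By (\ref{eq:needle}) the segment meets both $E$ and $E'$. The line through it cuts $B$ and $B'$ in chords $I=[c-w,c+w]$ and $I'=[c'-w',c'+w']$. Their midpoints are the projections of $x$ and $x'$, so $|c-c'|\le\rho$. Neither chord contains the other, so $|w-w'|\le|c-c'|$. It follows that $I\setminus I'$ and $I'\setminus I$ each have length at most $|c-c'|+|w-w'|\le2\rho$. Let $H=\min\{\sup_E\phi,\sup_{E'}\phi\}>0$. The right side of (\ref{eq:needle}) is then at most $\eta H$.

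For $0<t<H$, choose points of $E$ and $E'$ on the segment at which $\phi\ge t$. Then $\phi\ge t$ between them. Since $\dist(A,A')\ge\eta$, an interval of length $\eta$ between them lies in $Z$. So the left side of (\ref{eq:needle}) is at least $\eta t$. Letting $t\to H$ gives a contradiction.
\end{proof}

A dense subgraph may join points of two different mixture components, so we work with two measures at once. For parts (a) and (c) of Theorem~\ref{theo:main}, the reader may take $\alpha=\beta$ and $K=L$.

\begin{definition}[Dense pair]
Nonempty closed convex sets $K,L$ form an \emph{$(r,p)$-dense pair} if there are convex measures $\alpha,\beta\le\F$, concentrated on $K$ and $L$ respectively, such that
$$\beta(B(x,r))\ge p\ \text{ for all }x\in K,\qquad\alpha(B(y,r))\ge p\ \text{ for all }y\in L.$$
\end{definition}

Fix such a pair, with $p>0$, and put $U=K\cup L$. A Borel set $A\subset U$ cuts $U$ into the sides $A$ and $U\setminus A$. Call $z\in U$ \emph{exposed for $A$} if the side not containing $z$ has $\F$-mass at least $p/4$ within $B(z,r)$.

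\begin{lemma}[Boundary of a cut]
\label{lem:boundary}
If each side contains a point that is not exposed, then the set $Z$ of exposed points has $\F(Z)\ge p/6$.
\end{lemma}
\begin{proof}
For $x\in K$, let $B_x\subset B(x,r)$ be the smallest ball centered at $x$ with $\beta(B_x)=p$, and let $\gamma(x)=\beta(B_x\cap A)$. The function $\gamma$ is continuous on $K$. Indeed, let $B^*$ be the translate of $B_x$ centered at $x'$. The balls $B^*$ and $B_{x'}$ are nested, so $\beta(B^*\triangle B_{x'})=|\beta(B^*)-p|\le\beta(B^*\triangle B_x)$, and the last quantity tends to $0$ as $x'\to x$.

Suppose $\F(Z)<p/6$. Let $K_1$ and $K_2$ be the sets of unexposed points of $K$ inside and outside $A$, and define $L_1,L_2$ in the same way. Then $\gamma>3p/4$ on $K_1$ and $\gamma<p/4$ on $K_2$. If $K_1$ is nonempty, then $\beta(A)>3p/4>\beta(Z)$, so $L_1$ is nonempty. The converse holds by symmetry, and the same applies to $K_2$ and $L_2$. Hence all four sets are nonempty.

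Intersect the four sets with a ball $B_0$, so large that they remain nonempty and $\F(Z)+\F(\R^d\setminus B_0)<p/6$. By uniform continuity of $\gamma$ on $K\cap B_0$, we now have $\dist(K_1,K_2)>0$. Likewise $\dist(L_1,L_2)>0$. Exchanging $(K,\alpha)$ and $(L,\beta)$ if necessary, assume
$$\dist(K_1,K_2)\le\dist(L_1,L_2).$$
By the choice of $B_0$,
\begin{equation}
\beta\big(\R^d\setminus(L_1\cup L_2)\big)<p/6.
\label{eq:small}
\end{equation}
For $x\in K_1$ and $x'\in K_2$ it follows that
$$\beta\big(L_1\cap(B_x\setminus B_{x'})\big)\ \ge\ \gamma(x)-\gamma(x')-p/6\ \ge\ p/3,$$
and similarly $\beta(L_2\cap(B_{x'}\setminus B_x))\ge p/3$. By Lemma~\ref{lem:twoballs}, the left side of (\ref{eq:small}) is at least
$$\frac{\dist(L_1,L_2)}{2\norm{x-x'}}\cdot\frac p3.$$
Letting $\norm{x-x'}$ tend to $\dist(K_1,K_2)$ contradicts (\ref{eq:small}).
\end{proof}

There are far too many cuts for a union bound. We reveal the sample in batches, so that only the cuts produced by earlier batches have to be considered. A graph with no vertices counts as connected.

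\begin{lemma}[Connectedness]
\label{lem:connected}
Let $K,L$ be an $(r,p)$-dense pair, and draw $N$ points i.i.d.\ from $\F$. With probability at least $1-3Ne^{-Np/120}$, those that fall in $U=K\cup L$ induce a connected subgraph of $\Gamma_r$.
\end{lemma}
\begin{proof}
Call those of the first $\lceil N/2\rceil$ points that fall in $U$ \emph{seeds}. Every $z\in U$ has $\F(B(z,r)\cap U)\ge p$. So, except with probability $Ne^{-Np/2}$, every sample point in $U$ is within distance $r$ of a seed. Call this event $\mathcal E$. If there are no seeds and $\mathcal E$ holds, the graph has no vertices.

Now condition on the first $\lceil N/2\rceil$ points, assume there is a seed, and partition $U$ into the Voronoi cells of the seeds. Let $b=\lceil7/p\rceil\le8/p$. From the remaining points form $J\ge Np/32-2$ disjoint batches of size $2b$. After revealing each batch, merge any two parts of the partition that contain revealed points at distance at most $r$ from each other. On $\mathcal E$, the sample points in any one part are connected in the induced graph. It thus suffices to show that a single part remains.

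Consider the partition just before a batch is revealed. We claim that every part $A$, with at most one exception, is merged in this round with conditional probability at least $1/2$.

Suppose first that all points of $A$ are exposed for $A$. Then so is a seed in $A$. With probability at least $1-e^{-bp/4}>1/2$, the batch has a point of $U\setminus A$ within distance $r$ of this seed.

The other parts $A$ contain a point that is not exposed for $A$. If there is just one such part, it is the exception. Otherwise take a second such part $A'$. A point of $A'$ that is not exposed for $A'$ is not exposed for $A$ either, since $A\subset U\setminus A'$. So Lemma~\ref{lem:boundary} applies to $A$. With probability at least $1-e^{-bp/6}$, the first half of the batch contains a point $z$ exposed for $A$. Given this, with probability at least $1-e^{-bp/4}$ the second half contains a point on the other side within distance $r$ of $z$. As $(1-e^{-7/6})(1-e^{-7/4})>1/2$, the claim follows.

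Let $M_t$ be the number of parts after $t$ batches. It drops by at least half the number of parts that are merged. Hence $\mathbb E[M_{t+1}-1]\le\frac34\mathbb E[M_t-1]$, and
$$\pr{M_J>1}\le N(3/4)^J\le2Ne^{-Np/120}.$$
Adding the probability that $\mathcal E$ fails completes the proof.
\end{proof}

\subsubsection{Pruning of Spurious Branches}

We now pass from dense subgraphs of the sample to dense pairs. Suppose each sample point may be marked red, blue, both or neither, with the marked points i.i.d. A \emph{$D$-block at level $r$} is a pair $(S,T)$ of nonempty sets, $S$ of red points and $T$ of blue points, such that in $\Gamma_r$ every point of $S$ has at least $D$ neighbors in $T$ and every point of $T$ has at least $D$ neighbors in $S$. The two sets may overlap or coincide.

\begin{lemma}[Blocks are linked]
\label{lem:blocks}
Let $\alpha,\beta\le\F$ be convex measures concentrated on a closed convex set $Q$. Suppose that
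$$\pr{X\in\cdot\,,\ X\text{ red}}\le\kappa\alpha,\qquad\pr{X\in\cdot\,,\ X\text{ blue}}\le\kappa\beta,$$
where $\kappa\geq1$. Fix $r,D>0$ and draw $N$ marked points from $\F$. With probability at least $1-7Ne^{-D/(240\kappa)}$, there is a set $W$ of sample points in $Q$ such that
\begin{enumerate}[(i)]
\item $W\supset S\cup T$ for every $D$-block $(S,T)$ at level $r$;
\item $\Gamma_r[W]$ is connected, and all its vertices have degree at least $D/(5\kappa)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $D>N$ there are no blocks, and we take $W=\emptyset$. If $D<240$ the bound is trivial. So assume $240\le D\le N$, and put $p=D/(2\kappa N)$. Starting from $K_0=L_0=Q$, define
$$K_{t+1}=\{x\in K_t:\beta(B(x,r)\cap L_t)\ge p\},\qquad L_{t+1}=\{y\in L_t:\alpha(B(y,r)\cap K_t)\ge p\}.$$
These sets do not depend on the sample. They are closed and convex, by induction and (\ref{eq:borell}) applied to the restrictions of $\beta$ to $L_t$ and of $\alpha$ to $K_t$. Let $K=\bigcap_tK_t$ and $L=\bigcap_tL_t$. By continuity of measure, $\beta(B(x,r)\cap L)\ge p$ for $x\in K$, and $\alpha(B(y,r)\cap K)\ge p$ for $y\in L$. So $K$ and $L$ are both empty or form an $(r,p)$-dense pair. Let $W$ be the set of sample points in $K\cup L$.

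For (i), assign to each $x\in K_t\setminus K_{t+1}$ the set $P(x)=B(x,r)\cap L_t$, which has $\beta$-mass below $p$. This defines one set for each $x\in Q\setminus K$. Given that a sample point equals $x$, the number of other blue points in $P(x)$ is binomial with mean at most $N\kappa p=D/2$. By (\ref{eq:chernoff}) it reaches $D$ with probability at most $e^{-D/6}$. The symmetric statement holds for $y\in Q\setminus L$ and red points. Except with probability $2Ne^{-D/6}$, none of these counts reaches $D$.

On this event, consider a $D$-block $(S,T)$. Almost surely $S\subset K_0$ and $T\subset L_0$. Suppose $S\subset K_t$ and $T\subset L_t$. A point $x\in S\setminus K_{t+1}$ would have at least $D$ blue neighbors in $P(x)$. Hence $S\subset K_{t+1}$, and likewise $T\subset L_{t+1}$. By induction $S\subset K$ and $T\subset L$.

For (ii), Lemma~\ref{lem:connected} gives connectedness except with probability $3Ne^{-D/(240\kappa)}$. Given that a sample point is at a location in $K\cup L$, its degree in $\Gamma_r[W]$ is binomial with mean at least $(N-1)p\ge2D/(5\kappa)$. By (\ref{eq:chernoff}), all these degrees are at least $D/(5\kappa)$ except with probability $Ne^{-D/(20\kappa)}$.
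\end{proof}

Under (A.1), a block has \emph{type} $(i,j)$, for $i\le j$, if it is a block when label $i$ is marked red and label $j$ blue. The next lemma is deterministic.

\begin{lemma}[Clusters contain blocks]
\label{lem:types}
If $A$ passes the core test at level $r$, it contains an $\frac{\ell}{2m}$-block at level $r$ of some type. If $A$ passes the coloring test and $\ell\ge m$, it contains one of some type $(i,i)$.
\end{lemma}
\begin{proof}
Let $S\subset A$ induce a subgraph of minimum degree at least $\ell$. Let $S_i$ be its points of label $i$, and let $e_{ij}$ count the adjacent ordered pairs in $S_i\times S_j$. Then
$$\sum_{i,j}e_{ij}\ \ge\ \ell|S|\ =\ \frac{\ell}{2m}\sum_{i,j}\big(|S_i|+|S_j|\big).$$
So for some $i\le j$ we have $e_{ij}\ge\frac{\ell}{2m}(|S_i|+|S_j|)>0$. Form the bipartite graph with these $e_{ij}$ edges on disjoint copies of $S_i$ and $S_j$, and repeatedly delete a vertex of degree below $\frac{\ell}{2m}$. Fewer than $e_{ij}$ edges are lost, and what remains is a block.

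For the second claim let $s=\lfloor\ell/m\rfloor\ge\frac{\ell}{2m}$. If no label class of $A$ contained a subgraph of minimum degree at least $s$, each class could be colored with $s$ colors, and $A$ with $ms\le\ell$ colors. So some class contains such a subgraph. If $S$ is its vertex set, then $(S,S)$ is the required block.
\end{proof}

Lemma~\ref{lem:blocks} concerns one fixed $r$, while the levels of the tree depend on the sample. However, every cluster occurs at a level of the form $r=\norm{X_u-X_v}$. Given $X_u$ and $X_v$, this level is fixed and the other $N=n-2$ points are i.i.d. We apply the lemma to those points and take a union bound over the pairs $\{u,v\}$. Deleting $X_u$ and $X_v$ from a $(D+2)$-block leaves a $D$-block.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
If $\ell\ge n$ there are no clusters, so assume $m\le\ell<n$. Let $D=\frac{\ell}{2m}-2$. By (\ref{eq:setting}), $D/(5\kappa)\ge\ell/(12\kappa m)\ge\kk$. For every pair $\{u,v\}$ and every type $(i,j)$, apply Lemma~\ref{lem:blocks} as just described, with $\alpha=\nu_i$, $\beta=\nu_j$ and $Q=\R^d$. The total probability of failure is at most
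$$\frac{n^2}{2}\cdot m^2\cdot7n\,e^{-D/(240\kappa)}\ \le\ 4n^5e^{-5\Lambda}\ \le\ \delta.$$

Assume there is no failure. Let $A$ and $A'$ be clusters at levels $r\ge r'$, with $r=\norm{X_u-X_v}$. Suppose they contain $\frac{\ell}{2m}$-blocks of the same type at their respective levels. We claim that $A$ and $A'$ intersect.

After deleting $X_u$ and $X_v$, both blocks are $D$-blocks at level $r$, so they lie in the same set $W$. By Lemma~\ref{lem:blocks}(ii), $W$ is contained in $V_{\kk}(r)$, and in a single CC of $\Gamma_r[V_{\kk}(r)]$. This CC meets $A$, so its intersection with $V_k(r)$ equals $A$. It also contains a point of $A'$. That point is in $V_k(r')\subset V_k(r)$, hence in $A$, which proves the claim.

Lemma~\ref{lem:types} assigns a type to each cluster, and by the claim disjoint clusters receive different types. Under the coloring test, and hence under the diameter test, only the $m$ types $(i,i)$ are needed. This gives (a). There are $m(m+1)/2$ types in all, which gives (b). A cluster of points of label $i$ can only have type $(i,i)$, which gives (c).
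\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:light}(a)]
We may assume $k,\ell<n$. Let $s=5\sqrt{k\Lambda}$. The hypothesis forces $k>100\Lambda$, so $s-2\ge4\sqrt{k\Lambda}$. For $r=\norm{X_u-X_v}$ and $N=n-2$, put
$$Q=\{x:(N-1)\F(B(x,r))\ge k-s\}.$$
This set is closed and convex by (\ref{eq:borell}). Count neighbors in $\Gamma_r$ among the $N$ remaining points. By (\ref{eq:chernoff}), except with probability $Ne^{-8\Lambda}$, each of these points that lies outside $Q$ has fewer than $k-2$ neighbors, and each that lies in $Q$ has at least $k-2s\ge\kk$. Apart from $X_u$ and $X_v$, we then have
$$V_k(r)\ \subset\ \X\cap Q\ \subset\ V_{\kk}(r).$$
Mark the points in $Q$ both red and blue. Apply Lemma~\ref{lem:blocks} with $\kappa=1$, $D=\ell-2$, and $\alpha=\beta$ the restriction of $\F$ to $Q$. Over all pairs $\{u,v\}$, the probability of any failure is at most $n^3e^{-8\Lambda}+4n^3e^{-10\Lambda}\le\delta$.

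Assume there is no failure, and take clusters $A,A'$ at levels $r\ge r'$, with $r=\norm{X_u-X_v}$. Both lie in $V_k(r)$ and pass the core test. So each contains a $D$-block at level $r$ that avoids $X_u$ and $X_v$. The set $W$ contains both blocks, is connected in $\Gamma_r$, and lies in $Q$, hence in $V_{\kk}(r)$. As in the previous proof, $A$ and $A'$ intersect. So there is at most one leaf.
\end{proof}

\begin{small}

\end{small}

\appendix
\section*{Appendix}
\section{Proof of Proposition~\ref{prop:hubs}}

Fix $n$ and let $d\to\infty$. The variables $(\norm{X_i}^2-d)/\sqrt{2d}$ and $-\langle X_i,X_j\rangle/\sqrt d$, for $i<j$, are normalized sums over i.i.d.\ coordinates. They are uncorrelated and have unit variance. By the central limit theorem they converge jointly to independent standard normals $\xi_i$ and $\zeta_{ij}=\zeta_{ji}$.

Put $a=\sqrt{2\ln n}$ and $r^2=2d-2.7a\sqrt{2d}$. Then $\Gamma_r$ converges in law to the graph on $\{1,\dots,n\}$ in which
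$$i\sim j\iff\xi_i+\xi_j+\sqrt2\,\zeta_{ij}\le-2.7a.$$
It suffices to find in this graph, with probability tending to one as $n\to\infty$, $M$ vertices of degree at least $k$ in distinct CCs. Such vertices lie in $M$ disjoint candidates. We use the fact that for fixed $c,\sigma>0$, a $\mathcal N(0,\sigma^2)$ variable is below $-ca$ with probability between $n^{-c^2/\sigma^2-o(1)}$ and $n^{-c^2/\sigma^2}$.

Let $I$ index the $M$ smallest $\xi_i$. The set $I$ depends on $\xi$ only, so $\zeta$ is independent of $(\xi,I)$. With probability tending to one, $-1.01a\le\xi_i\le-0.99a$ for all $i\in I$. Call this event $\mathcal E$.

On $\mathcal E$, a vertex $i\in I$ is adjacent to every $j\ne i$ with $\xi_j+\sqrt2\,\zeta_{ij}\le-1.71a$. Up to the one missing term $j=i$, the number of such $j$ is binomial with mean $n^{1-1.71^2/3-o(1)}$, and $1-1.71^2/3>0.025$. So with probability tending to one, every $i\in I$ has degree at least $n^{0.02}\ge\max\{k,2\}$.

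On $\mathcal E$, a path $i\sim j\sim l$ with $i\in I$ and $l\ne i$ requires both $\xi_j+\sqrt2\,\zeta_{ij}\le-1.69a$ and $\xi_j+\xi_l+\sqrt2\,\zeta_{jl}\le-2.7a$. Adding twice the second inequality to the first gives
$$3\xi_j+2\xi_l+\sqrt2\,\zeta_{ij}+2\sqrt2\,\zeta_{jl}\le-7.09a.$$
Given $\xi$, the probability of this inequality depends only on $(\xi_j,\xi_l)$. Its expectation is the probability that a $\mathcal N(0,23)$ variable is below $-7.09a$. The expected number of triples $(i,j,l)$ with $i\in I$ that satisfy it is therefore at most $Mn^{2-7.09^2/23}\le Mn^{-0.18}$.

So with probability tending to one, the CC of each $i\in I$ is a star centered at $i$. The vertices of $I$ have degree at least two, so these $M$ stars are distinct. \qed

\end{document}
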